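# SHARP CONVERGENCE RATES OF DIAGONAL MAJORIZATION FOR THE WEIGHTED NEAREST EUCLIDEAN DISTANCE MATRIX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majorization reduces the $H$-weighted nearest Euclidean distance matrix problem to a sequence of diagonally weighted problems, each solvable by a semismooth Newton method. With acceleration, the objective error after $k$ steps is $O(1/k^2)$, but the constant depends on the instance. For weights and data in $[0,1]$, bounded starting points, and exactly solved subproblems, we determine the worst case up to absolute constants. The best bound on the error per matrix entry that holds for every number $n$ of points has order $k^{-6/7}$, and order $k^{-10/9}$ if the data can be fitted exactly. Without acceleration the exponents are halved. No other fixed diagonal majorizer, with any momentum factor at most $k/(k+1)$, improves the accelerated exponents. Slow convergence also occurs for exact distances below a small cut-off between many random points in a cube. Finally, for connected 0-1 weights we construct a nondiagonal majorizer, still with $n$ dual variables, that restores the order $k^{-2}$ on our 0-1 examples.

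**Key words.** Euclidean distance matrix, majorization, accelerated proximal gradient method, lower bound

**AMS subject classifications.** 90C25, 90C22, 90C60, 51K05

## 1. Introduction.

A matrix $X$ is a Euclidean distance matrix (EDM) if $X_{ij}=|p_i-p_j|^2$ for some points $p_1,\dots,p_n$ of a Euclidean space. These matrices form a closed convex cone $\mathcal E^n$. Let $\|\cdot\|$ be the Frobenius norm and $\circ$ the Hadamard product. Given data $D$ and nonnegative weights $H$, both symmetric with zero diagonal, the $H$-weighted nearest EDM problem is

$$f^*:=\min\ f(X):=\tfrac12\|H\circ(X-D)\|^2\quad\text{s.t.}\quad X\in\mathcal E^n.\tag{1}$$

Qi [13] showed that for *diagonal* weights, $H_{ij}^2=w_iw_j$ for $i\ne j$, problem (1) is solved by a quadratically convergent Newton method in $n$ dual variables. He treated general weights by the majorization of Gao and Sun [6]. Call $w>0$ *admissible* if $w_iw_j\ge H_{ij}^2$ for all $i,j$, and put $\|X\|_W^2:=\sum_{i,j}w_iw_jX_{ij}^2$. Starting from $Y^0=X^0$, the Newton method computes

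$$X^{k+1}:=\operatorname*{argmin}_{X\in\mathcal E^n}\ f(Y^k)+\langle\nabla f(Y^k),X-Y^k\rangle+\tfrac12\|X-Y^k\|_W^2.\tag{2}$$

The recommended $X^0$ is the unweighted nearest EDM to $D$, and the recommended $w$ is

$$w_i:=\max\{\tau,\ \max_jH_{ij}\},\tag{3}$$

where we take $0<\tau\le1$. The plain majorization method (`MM`) uses $Y^k=X^k$. The accelerated proximal gradient method (`APG`) [13, Alg. 4.1] uses $t_0=1$ and

$$t_k=\frac{1+\sqrt{1+4t_{k-1}^2}}2,\qquad Y^k=X^k+\frac{t_{k-1}-1}{t_k}(X^k-X^{k-1}).$$

Throughout, (2) is solved exactly, and $\varepsilon_k:=f(X^k)-f^*$.

The known guarantee for `APG` is $\varepsilon_k\le2\|X^0-X^*\|_W^2/(k+1)^2$, where $X^*$ solves (1); see [1, 9]. Its constant involves all the *unobserved* distances, which may be far larger than the data. Qi observed that the problem seems harder when $H$ is sparser, and he raised the question of making majorization more efficient [13, sects. 5, 6]. We determine how far diagonal majorization can go.

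Let $\mathcal P_1(n,\rho)$ be the set of instances with $H_{ij},D_{ij}\in[0,1]$ and $\|H\|^2\le\rho n^2$. The bounds on the entries only fix the scale of nonnegative data. For 0-1 weights, $\rho$ bounds the density. Let $\mathcal P_2(n,\rho)$ be the subset with $f^*=0$. Put

$$K:=k\ \text{ for MM},\qquad K:=k^2\ \text{ for APG}.$$

Our main result (Theorem 4.5) is that, with rule (3) and for $\rho$ at least a constant times $1/n$, the worst value of $\varepsilon_k/n^2$ on $\mathcal P_q(n,\rho)$ is within absolute constants of

$$\Phi_q:=\min\Big\{\rho,\ \ \rho^{\frac2{q+2}}K^{-\frac q{q+2}},\ \ K^{-\frac{2q+1}{2q+5}},\ \ \frac{n^4}K\Big\}.\tag{4}$$

For `APG` this reads

$$\Phi_1=\min\{\rho,\ (\rho/k)^{2/3},\ k^{-6/7},\ n^4/k^2\},\qquad \Phi_2=\min\{\rho,\ \sqrt\rho/k,\ k^{-10/9},\ n^4/k^2\}.$$

Thus the worst case on $\mathcal P_1$ decays like $k^{-2}$ only after about $n^{7/2}$ iterations.

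To our knowledge, no sharp rate in terms of the data was known for (2). The classical $k^{-2}$ lower bound [11] concerns general convex functions at a prescribed distance from a solution, whereas here that distance is the unknown. Comparing iterates with an arbitrary feasible point is standard [7], and it is familiar from ill-posed problems that such methods behave like regularization [12]. What has to be found is how well (1) can be solved by configurations of bounded diameter. Schoenberg's transform [15] gives a first answer, which leads to the second term of (4). Javanmard and Montanari [8] used the bending of a flat configuration to limit the accuracy of sensor localization. Our main new tool bends a configuration only where it is thinly populated. This yields the third term of (4).

Section 2 collects basic estimates, and section 3 proves the upper bound. Section 4 proves the matching lower bound. It also treats all fixed diagonal majorizers with damped extrapolation (Theorem 4.6) and the random model of [13, Ex. 5.5] with a small cut-off (Theorem 4.7). Section 5 constructs a faster, nondiagonal majorizer for connected 0-1 weights. Section 6 lists open questions.

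## 2. Preliminaries.

### 2.1. Notation and two a priori bounds.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Constants are absolute unless stated otherwise. We put $m:=\|H\|^2$. The *graph of $H$* has an edge $\{i,j\}$ whenever $H_{ij}>0$.

**LEMMA 2.1.** *Let $D$ have entries in $[0,1]$.*

(i) *The unweighted nearest EDM to $D$ has entries at most $12$.*

(ii) *Problem* (1) *has a solution with entries at most $n^2$.*

*Proof.* (i) Call this matrix $X$. It is a projection onto a convex cone, so $\|X\|\le\|D\|\le n$, and some row $l$ has norm at most $\sqrt n$. Moving $p_i$ onto $p_l$ cannot improve the fit. Hence

$$\sum_{j\ne i}(X_{ij}-D_{ij})^2\le\sum_{j\ne i}(X_{lj}-D_{ij})^2\le4n.$$

Every row of $X$ therefore has norm at most $3\sqrt n$ and mean at most $3$. Now average $X_{ij}\le2X_{iu}+2X_{ju}$ over $u$.

(ii) Translate each component of the graph of $H$ so that one of its points is the origin. On a sublevel set of $f$, such configurations in $\mathbb R^n$ are bounded. So a solution of this form exists, for any $D$ (see also [5]).

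Suppose two of its points are more than $n-1$ apart. The projections of the points onto the line through these two leave a gap longer than $1$. Some edge crosses the gap, because every component contains the origin. Move all points on one side slightly toward the other side. Each crossing distance decreases and stays above $1$, so $f$ decreases, a contradiction. □

From now on a *start* is any $X^0\in\mathcal E^n$ with entries at most $12$. This covers the recommended choice and $X^0=0$. Every start satisfies $\|X^0\|\le12n$ and $\varepsilon_0\le72m$.

### 2.2. Estimates for the iterates.

The objective of (2) is $1$-strongly convex in $\|\cdot\|_W$, and it lies between $f$ and $f+\frac12\|\cdot-Y^k\|_W^2$. This gives the usual inequality [1]

$$f(X^{k+1})+\tfrac12\|Z-X^{k+1}\|_W^2\le f(Z)+\tfrac12\|Z-Y^k\|_W^2\qquad\forall\,Z\in\mathcal E^n.\tag{5}$$

Suppose that $\|Y^k-X^k\|_W\le\|X^k-X^{k-1}\|_W$ for all $k\ge1$. Taking $Z=X^k$ shows that $\varepsilon_k+\frac12\|X^k-X^{k-1}\|_W^2$ is nonincreasing, where $X^{-1}:=X^0$. Consequently

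$$\varepsilon_k\le\varepsilon_0\le72m.\tag{6}$$

**LEMMA 2.2.** *For `MM` and `APG`, all $k\ge1$, and all $Z\in\mathcal E^n$,*

$$\varepsilon_k\le f(Z)-f^*+\frac2K\|Z-X^0\|_W^2,\tag{7}$$

$$\|X^k-Z\|_W^2\le\|X^0-Z\|_W^2+2K\,(f(Z)-f^*).\tag{8}$$

*The same holds if $\|\cdot\|_W$ is replaced, here and in* (2)*, by any Euclidean norm that dominates $\|H\circ\cdot\|$.*

*Proof.* For `MM`, sum (5) and use that $f(X^k)$ is nonincreasing.

For `APG`, put $U^0:=X^0$ and $U^{k+1}:=X^k+t_k(X^{k+1}-X^k)$. Then

$$Y^k=(1-t_k^{-1})X^k+t_k^{-1}U^k,\qquad X^{k+1}=(1-t_k^{-1})X^k+t_k^{-1}U^{k+1}.$$

Apply (5) at the point $(1-t_k^{-1})X^k+t_k^{-1}Z$, use convexity of $f$, and multiply by $t_k^2$. Since $t_k^2-t_k=t_{k-1}^2$, with $t_{-1}:=0$, the resulting inequalities telescope to

$$t_{k-1}^2\big(f(X^k)-f(Z)\big)+\tfrac12\|Z-U^k\|_W^2\le\tfrac12\|Z-X^0\|_W^2.$$

As $k/2\le t_{k-1}\le k$, this gives (7). It also bounds $\|U^j-Z\|_W^2$ by the right side of (8) for $j\le k$. Finally, $X^k$ is a convex combination of $U^1,\dots,U^k$. □

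A small, nearly optimal $Z$ thus has two uses. By (7) it forces progress, and by (8) it keeps the iterates small.

## 3. The upper bound.

### 3.1. Bending a configuration.

Bending a configuration uniformly to radius $R$ changes a squared distance of order one by about $R^{-2}$. The next result saves a further factor $R$ in the total change, in every embedding dimension.

**PROPOSITION 3.1.** *For every $X\in\mathcal E^n$ and $R\ge4$ there is $Z\in\mathcal E^n$ such that*

(i) $Z_{ij}\le9R^2$ *and* $0\le X_{ij}-Z_{ij}\le3X_{ij}^2/(2R^2)$ *for all $i,j$;*

(ii) $Z_{ij}\ge1$ *whenever* $X_{ij}\ge2$;

(iii) $\sum_{(i,j):\,X_{ij}\le2}(X_{ij}-Z_{ij})\lesssim n^2/R^3$.

*Proof.* We project the points onto a random line, bend the line, and average.

*Step 1: the projection.* Let $p_1,\dots,p_n$ realize $X$, let $g$ be a standard Gaussian vector, and put $x_i:=\langle g,p_i\rangle$. Let $I_{ij}$ be the interval between $x_i$ and $x_j$, and let $s_{ij}$ be its length. Then

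$$\mathbb Es_{ij}^2=X_{ij},\qquad\mathbb Es_{ij}^4=3X_{ij}^2,\qquad\mathbb Es_{ij}^6=15X_{ij}^3.$$

Put $B_i:=\{j:X_{ij}\le2\}$, which contains $i$, and define

$$\omega(u):=\sum_i\sum_{j\in B_i}s_{ij}^3\,1_{I_{ij}}(u),\qquad\Lambda:=\int_{\mathbb R}\sqrt{\omega(u)}\,du.$$

We claim that

$$\mathbb E\Lambda^2\lesssim n^2.\tag{9}$$

Let $\nu(u):=\sum_l(1+(u-x_l)^2)^{-1}$, so that $\int\nu=\pi n$. For $u\in I_{ij}$ we have $|u-x_l|\le s_{ij}+s_{il}$. Keeping only the terms $l\in B_i$ and comparing harmonic and arithmetic means gives

$$\frac1{\nu(u)}\le\frac1{|B_i|^2}\sum_{l\in B_i}\big(1+(s_{ij}+s_{il})^2\big)\qquad(u\in I_{ij}).$$

By the Cauchy–Schwarz inequality,

$$\Lambda^2\le\pi n\int\frac\omega\nu\le\pi n\sum_i\frac1{|B_i|^2}\sum_{j,l\in B_i}s_{ij}^4\big(1+(s_{ij}+s_{il})^2\big).$$

Since $X_{ij},X_{il}\le2$, Hölder's inequality bounds the expectation of each innermost summand by an absolute constant. This proves (9).

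*Step 2: bending the line.* For fixed $g$, let $F:=\{u:\sqrt{\omega(u)}>\Lambda/R\}$. Its measure satisfies $|F|\le R$ by Markov's inequality; if $\Lambda=0$, it is empty. Define a unit-speed curve in the complex plane by

$$\theta(u):=\frac1R\int_0^u1_{\mathbb R\setminus F}(v)\,dv,\qquad\gamma(u):=\int_0^ue^{\mathrm i\theta(v)}\,dv.$$

The curve is straight on $F$ and has curvature $1/R$ elsewhere. For $a<b$,

$$\Big|\int_{[a,b]\setminus F}e^{\mathrm i\theta}\Big|=R\,\Big|\int_a^b\theta'e^{\mathrm i\theta}\Big|\le2R.$$

Adding the contribution of $F$ gives $|\gamma(b)-\gamma(a)|\le3R$. Also,

$$0\le s_{ij}^2-|\gamma(x_i)-\gamma(x_j)|^2=\iint_{I_{ij}^2}\big(1-\cos(\theta(u)-\theta(v))\big)\,du\,dv\le\frac{s_{ij}^3\,|I_{ij}\setminus F|}{2R^2}.$$

The sum of the right sides over $i$ and $j\in B_i$ equals $(2R^2)^{-1}\int_{\mathbb R\setminus F}\omega$. This is at most $\Lambda^2/(2R^3)$, because $\omega\le(\Lambda/R)\sqrt\omega$ outside $F$.

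Put $X'_{ij}:=\mathbb E|\gamma(x_i)-\gamma(x_j)|^2$. As an average of EDMs, $X'$ is an EDM. By the bounds above and (9), it satisfies (i) and (iii).

*Step 3: keeping distant points apart.* The matrix $X''_{ij}:=R^2(1-e^{-X_{ij}/R^2})$ is an EDM, because the Gaussian kernel is positive semidefinite [15]. It satisfies (i), and its sum in (iii) is at most $2n^2/R^2$. Hence

$$Z:=(1-1/R)X'+X''/R$$

satisfies (i) and (iii). If $2\le X_{ij}\le R^2/3$, then (i) gives $Z_{ij}\ge X_{ij}/2\ge1$. If $X_{ij}>R^2/3$, then $Z_{ij}\ge R(1-e^{-1/3})\ge1$. This proves (ii). □

### 3.2. Nearly optimal configurations of small diameter.

**PROPOSITION 3.2.** *Let $X^*$ solve an instance in $\mathcal P_q(n,\rho)$, and let $R\ge4$. There is $Z\in\mathcal E^n$ with $Z_{ij}\le\min\{X^*_{ij},9R^2\}$ and*

$$f(Z)-f^*\lesssim n^2\min\{\rho,1/R\}\,R^{-2q}.$$

*Proof.* Apply Proposition 3.1 to $X^*$. Parts (i) and (iii) give

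$$\Sigma:=\sum_{X^*_{ij}\le2}H_{ij}^2(X^*_{ij}-Z_{ij})\lesssim n^2\min\{\rho,1/R\}\,R^{-2}.$$

If $X^*_{ij}>2$, then $D_{ij}\le1\le Z_{ij}\le X^*_{ij}$, so this term of $f$ does not increase. For the other terms,

$$\tfrac12(Z_{ij}-D_{ij})^2-\tfrac12(X^*_{ij}-D_{ij})^2=\tfrac12(X^*_{ij}-Z_{ij})(2D_{ij}-X^*_{ij}-Z_{ij})\le X^*_{ij}-Z_{ij}.$$

Thus $f(Z)-f^*\le\Sigma$, which is the claim for $q=1$.

If $f^*=0$, then $X^*_{ij}=D_{ij}\le1$ on every edge. By (i), $f(Z)=\frac12\|H\circ(X^*-Z)\|^2\le\Sigma/R^2$. □

**COROLLARY 3.3.** *On $\mathcal P_q(n,\rho)$, for every start and every admissible $w$ with entries at most $1$, both `MM` and `APG` satisfy $\varepsilon_k\lesssim n^2\Phi_q$.*

*Proof.* The first term of (4) comes from (6), and the last from (7) and Lemma 2.1(ii). For $R\ge4$, (7) and Proposition 3.2 give

$$\varepsilon_k/n^2\lesssim\min\{\rho,1/R\}R^{-2q}+R^4/K.$$

The choice $R=4K^{1/(2q+5)}$ gives the third term. If $\rho K\ge1$, the choice $R=4(\rho K)^{1/(2q+4)}$ gives the second. If $\rho K<1$, the second term exceeds the first. □

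## 4. Lower bounds.

We show that on suitable instances every accurate solution contains long, nearly straight chains of points. It is then far from the start, in every admissible norm.

### 4.1. Chains.

Given indices $v_0,\dots,v_\ell$, put

$$b_j(X):=2X_{v_{j-1}v_j}+2X_{v_jv_{j+1}}-X_{v_{j-1}v_{j+1}}\qquad(0<j<\ell).$$

If the points $p_i$ realize $X$, then $b_j(X)=|p_{v_{j-1}}-2p_{v_j}+p_{v_{j+1}}|^2$.

**DEFINITION 4.1.** *Consider an instance with 0-1 weights and a solution $X^*$. A random sequence of indices $v_0,\dots,v_\ell$ is a chain of type $2$, with length $\ell$ and constant $\Gamma$, if*

(C1) $\Pr(v_j=u)\le\Gamma/n$ *for all $j,u$, and* $\Pr(v_i=u,v_j=u')\le\Gamma H_{uu'}/m$ *whenever* $1\le|i-j|\le2$;

(C2) *always* $1/25\le X^*_{v_jv_{j+1}}\le1$ *and* $b_j(X^*)\le1/(200\ell^2)$.

*It is of type $1$ if, in addition,*

(C3) $\mathbb E\,b_j(X)\le\Gamma(f(X)-f^*)/m$ *for all $X\in\mathcal E^n$ and all $j$.*

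**LEMMA 4.2.** *There are $c_0,\ell_0>0$, depending only on $\Gamma$, with the following property. If a chain of type $q$ and length $\ell\ge\ell_0$ exists, then for every admissible $w$, every start $X^0$, and every $X\in\mathcal E^n$,*

$$f(X)-f^*\le c_0\,m\,\ell^{-2q}\quad\Longrightarrow\quad\|X-X^0\|_W\ge c_0\,n\,\ell^2.\tag{10}$$

*Proof.* Optimality of $X^*$ gives $f(X)-f^*\ge\frac12\|H\circ(X-X^*)\|^2$. By (C1),

$$\mathbb E|X_{v_iv_j}-X^*_{v_iv_j}|\le\sqrt{2\Gamma c_0}\;\ell^{-q}\qquad(1\le|i-j|\le2).$$

Choose $c_0$ small. Then (C2), together with (C3) when $q=1$, yields

$$0.03\le\mathbb EX_{v_jv_{j+1}}\le2,\qquad\mathbb E\,b_j(X)\le1/(100\ell^2).$$

Write $y_j:=p_{v_j}$. We have the identity

$$\ell(y_1-y_0)=y_\ell-y_0-\sum_{j=1}^{\ell-1}(\ell-j)(y_{j-1}-2y_j+y_{j+1}).$$

By Cauchy–Schwarz, $\ell^2X_{v_0v_1}\le2X_{v_0v_\ell}+\ell^3\sum_jb_j(X)$. Taking expectations gives

$$\mathbb EX_{v_0v_\ell}\ge\ell^2/100.\tag{11}$$

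The set $S:=\{i:w_i\ge1\}$ meets every edge, because $w$ is admissible. Choose $v'\in S\cap\{v_0,v_1\}$ and $v''\in S\cap\{v_{\ell-1},v_\ell\}$. Each takes any given value with probability at most $2\Gamma/n$. Averaging $X_{v'v''}\le2X_{v'u}+2X_{v''u}$ over $u\in S$ gives

$$\mathbb EX_{v'v''}\le\frac{8\Gamma}{n|S|}\sum_{u,u'\in S}X_{uu'}\le\frac{8\Gamma}n\|X_{SS}\|\le\frac{8\Gamma}n\big(\|X-X^0\|_W+12n\big).$$

Since $X_{v_0v_\ell}\le3(X_{v_0v_1}+X_{v'v''}+X_{v_{\ell-1}v_\ell})$, inequality (11) implies

$$\ell^2/100\le12+288\,\Gamma+24\,\Gamma\,\|X-X^0\|_W/n.$$

This proves (10) for large $\ell_0$ and small $c_0$. □

**PROPOSITION 4.3.** *Let an instance in $\mathcal P_q(n,\mu)$, where $\mu:=m/n^2$, have chains of type $q$ with constant $\Gamma$ for all lengths $2\le\ell\le\bar\ell$. Run `MM` or `APG` with rule* (3) *from any start. Then*

$$\varepsilon_k\asymp m\min\{1,(\mu K)^{-q/(q+2)}\}\qquad\text{whenever}\quad\max\{1,\mu K\}\le c\,\bar\ell^{\,2q+4}.$$

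*Here $c>0$ and the implied constants depend only on $\Gamma$.*

*Proof.* The upper bound is Corollary 3.3. For the lower bound, let $R:=\max\{4,(\mu K)^{1/(2q+4)}\}$, and take $Z$ from Proposition 3.2. By (8),

$$\|X^k-X^0\|_W\lesssim nR^2+\sqrt{KmR^{-2q}}\lesssim nR^2.$$

Take $\ell:=\lceil CR\rceil$, with $C$ so large that $\ell\ge\ell_0$ and $\|X^k-X^0\|_W<c_0n\ell^2$. For small $c$ we have $\ell\le\bar\ell$. Then (10) gives $\varepsilon_k>c_0m\ell^{-2q}\gtrsim mR^{-2q}$. □

### 4.2. The rod.

Let $L\ge4$, $s\ge2$, and $Ls\le n\le2Ls$. Choose disjoint sets of indices $C_1,\dots,C_L$, each of size $s$. Define a symmetric array $\sigma$ for $|i-j|\le2$ by

$$\sigma_{ii}:=0,\qquad\sigma_{i,i+1}:=2\,|\{i,i+1\}\cap\{2,\dots,L-1\}|,\qquad\sigma_{i,i+2}:=-1.$$

For distinct $u\in C_i$ and $u'\in C_j$ with $|i-j|\le2$, put

$$H_{uu'}:=1,\qquad D_{uu'}:=\frac{(i-j)^2}5-\eta\,\sigma_{ij},\qquad\eta:=\begin{cases}1/40,&q=1,\\0,&q=2.\end{cases}$$

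All other entries of $H$ and $D$ are zero. We call this instance the *rod*. Its data lie in $[0,1]$. Since $2Ls^2\le m\le5Ls^2$,

$$1/(2L)\le\mu=m/n^2\le5/L.\tag{12}$$

**LEMMA 4.4.** *The rod belongs to $\mathcal P_q(n,\mu)$. It has chains of type $q$ with $\Gamma=200$ for all $2\le\ell\le L/2$.*

*Proof.* Let $X^*$ be realized by placing $C_i$ at the point $i/\sqrt5$ of a line, and the unused indices anywhere. For $X\in\mathcal E^n$, let $\bar b_i(X)$ be the mean of $|p_u-2p_{u'}+p_{u''}|^2$ over $C_{i-1}\times C_i\times C_{i+1}$. This is linear in $X$, nonnegative, and zero at $X^*$. By the choice of $\sigma$,

$$f(X)-f(X^*)=\tfrac12\|H\circ(X-X^*)\|^2+2\eta s^2\sum_{i=2}^{L-1}\bar b_i(X).\tag{13}$$

Hence $X^*$ is optimal, and $f^*=0$ if $q=2$.

Choose $a$ uniformly from $\{1,\dots,L-\ell\}$, and then choose the $v_j$ independently and uniformly from $C_{a+j}$. The probabilities in (C1) are at most $2/(Ls)\le4/n$ and $2H_{uu'}/(Ls^2)\le10H_{uu'}/m$. Condition (C2) is immediate. For $q=1$, (13) gives

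$$\mathbb E\,b_j(X)\le\frac2L\sum_i\bar b_i(X)\le\frac{40(f(X)-f^*)}{Ls^2}\le\frac{200(f(X)-f^*)}m.\qquad\square$$

### 4.3. The sharp rate.

**THEOREM 4.5.** *There is an absolute constant $C$ such that the following holds for $q\in\{1,2\}$, $k\ge1$, and $C/n\le\rho\le1$. For `MM` and for `APG`, with rule* (3)*, exact subproblem solutions, and any choice of starts,*

$$\sup_{\mathcal P_q(n,\rho)}\varepsilon_k\asymp n^2\,\Phi_q.$$

*Proof.* By Corollary 3.3, only the lower bound remains. Fix a large constant $C_1\ge5$, let $C:=4C_1$, and put

$$L:=\big\lceil C_1\max\{1/\rho,\ K^{1/(2q+5)}\}\big\rceil.$$

*Case 1: $L\le n/2$.* Take the rod with $s=\lfloor n/L\rfloor$. By (12), $\mu\le\rho$ and $\mu K\le5L^{2q+4}/C_1^{2q+5}$. So Proposition 4.3 applies if $C_1$ is large, and

$$\varepsilon_k/n^2\gtrsim\min\big\{L^{-1},\ L^{-\frac2{q+2}}K^{-\frac q{q+2}}\big\}.\tag{14}$$

Now substitute $L^{-1}\asymp\min\{\rho,K^{-1/(2q+5)}\}$. Since $2+q(2q+5)=(2q+1)(q+2)$, the right side is $\gtrsim\Phi_q$.

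*Case 2: $L>n/2$.* Since $C_1/\rho\le n/4$, we have $K\ge K_0:=(n/(4C_1))^{2q+5}$. Take instead the rod with $L=\lfloor n/2\rfloor$ and $s=2$, and let $f$ be its objective. Reduce the weights between different sets $C_i$ from $1$ to $\lambda:=\sqrt{K_0/K}$. The new instance lies in $\mathcal P_q(n,\rho)$, and rule (3) gives the same $w$ as before.

The new objective is $f_\lambda=\lambda^2f+(1-\lambda^2)h$, where $h\ge0$ is the part of $f$ coming from pairs inside the sets $C_i$. The function $h$ vanishes at every EDM that is entrywise at most $X^*$. Hence

$$f_\lambda-f_\lambda^*\ge\lambda^2(f-f^*),$$

with equality at the matrix $Z$ of Proposition 3.2. The proof of the lower bound in Proposition 4.3 therefore applies to $f(X^k)-f^*$, with $\lambda^2K=K_0$ in place of $K$. As in (14), it gives $f(X^k)-f^*\gtrsim n^2\cdot n^{-(2q+1)}$. Thus

$$f_\lambda(X^k)-f^*_\lambda\gtrsim\lambda^2n^{1-2q}\asymp n^6/K\ge n^2\Phi_q.\qquad\square$$

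Setting $\rho=1$ and taking the supremum over $n$ gives the following orders for $\varepsilon_k/n^2$. They are attained in Case 1, with 0-1 weights.

| | general data | exact data ($f^*=0$) |
|---|---|---|
| `MM` | $k^{-3/7}$ | $k^{-5/9}$ |
| `APG` | $k^{-6/7}$ | $k^{-10/9}$ |

### 4.4. Other diagonal majorizers and extrapolations.

We now allow any admissible $w$, fixed during the run. We also allow any $Y^j$ with $Y^0=X^0$ and

$$\|Y^j-X^j\|_W\le\frac j{j+1}\|X^j-X^{j-1}\|_W\qquad(j\ge1).\tag{15}$$

This includes `APG` with or without restarts. Both $w$ and the direction of extrapolation may be chosen with full knowledge of the solution.

**THEOREM 4.6.** *Let $q\in\{1,2\}$ and $\alpha:=(2q+1)/(2q+5)$. There is $\delta>0$ such that for every sufficiently large $k$ some rod has the following property. For every admissible $w$, every start, and every run of* (2) *obeying* (15)*,*

$$\varepsilon_j>\delta\,n^2j^{-2\alpha}\qquad\text{for some }1\le j\le k.$$

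*For runs with $Y^j=X^j$, the statement holds with $j^{-\alpha}$ in place of $j^{-2\alpha}$. In both cases these indices $j$ tend to infinity with $k$.*

Thus no method of this kind has a guarantee $\varepsilon_j/n^2=o(j^{-2\alpha})$, respectively $o(j^{-\alpha})$, uniformly over instances.

*Proof.* Put $p:=2$ in the first case and $p:=1$ in the second. Take a rod with $L=2\ell$, where $\ell:=\lceil k^{p/(2q+5)}\rceil$, and with $n=Ls$ for any $s\ge2$. Suppose that $\varepsilon_j\le\delta n^2j^{-p\alpha}$ for all $1\le j\le k$. Write $a_j:=\|X^{j+1}-X^j\|_W$.

For $p=2$, inequality (5) with $Z=X^j$ and (15) give

$$(j+1)^2a_j^2\le j^2a_{j-1}^2+2(j+1)^2(\varepsilon_j-\varepsilon_{j+1}).$$

Summation by parts, as in [2], yields

$$(j+1)^2a_j^2\le2\sum_{i=0}^j(2i+1)\varepsilon_i\lesssim n^2+\delta n^2j^{2-2\alpha}.$$

For $p=1$ we have $a_j^2\le2(\varepsilon_j-\varepsilon_{j+1})$. Hence $a_0\lesssim n$, and $\sum_{J\le j<2J}a_j\le\sqrt{2J\varepsilon_J}$ for $J=1,2,4,\dots$.

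Since $\alpha<1$, summing gives in both cases

$$\|X^k-X^0\|_W\lesssim n(1+\log k)+\sqrt\delta\,n\,k^{p(1-\alpha)/2}\le n(1+\log k)+\sqrt\delta\,n\ell^2.$$

By (12), we also have $\varepsilon_k\lesssim\delta n^2\ell^{-(2q+1)}\lesssim\delta m\ell^{-2q}$. For small $\delta$ and large $k$, these two bounds contradict (10).

Finally, (6) and (12) give $\varepsilon_j\le360n^2/L$. So an index with $\varepsilon_j>\delta n^2j^{-p\alpha}$ satisfies $j^{p\alpha}>\delta L/360$. □

### 4.5. Random points with a cut-off.

Let $x_1,\dots,x_n$ be independent and uniform in $[0,1]^d$. If $0<|x_i-x_j|<r$, put $H_{ij}=1$ and $D_{ij}=|x_i-x_j|^2$. Otherwise put $H_{ij}=D_{ij}=0$. For $d=3$ this is the model described in [13, Ex. 5.5], which follows Toh [17].

**THEOREM 4.7.** *For each $d$ there is $c_d>0$ such that the following holds for every fixed $r\in(0,c_d]$, with probability tending to one as $n\to\infty$. Run `MM` or `APG` with rule* (3)*, starting from the unweighted nearest EDM to $D$. Then*

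$$\frac{f(X^k)}{f(0)}\asymp\min\{1,(r^dK)^{-1/2}\}\qquad\text{for all }k\ge1\text{ with }K\le c_d\,r^{-d-8}.$$

*The implied constants depend only on $d$.*

*Proof.* Dividing $D$ by $r^2$ divides all iterates by $r^2$. So we may use the scaled data, which lie in $[0,1]$, and $X^*_{ij}=|x_i-x_j|^2/r^2$.

Partition the cube into equal cells of a fixed side $\zeta\le r^2/(30\sqrt d)$. With probability tending to one, every cell contains between $n\zeta^d/2$ and $2n\zeta^d$ points. Fix such a sample. The graph of $H$ is then connected, all degrees are $\asymp r^dn$, and $m\asymp r^dn^2$.

Let $2\le\ell\le1/r$. Choose $z$ uniformly among the cell centers in $[1/3,2/3]^d$. Independently choose $y$ uniformly among the vectors of $\zeta\mathbb Z^d$ with $r/4\le|y|\le r/3$. Then choose the $v_j$ independently and uniformly among the sample points in the cells centered at $z+jy$.

Given $y$, the cell of $v_j$ determines $z$, so $\Pr(v_j=u)\lesssim1/n$. The cells of two terms $v_i,v_j$ determine both $z$ and $y$, so

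$$\Pr(v_i=u,v_j=u')\lesssim\zeta^d(\zeta/r)^d(n\zeta^d)^{-2}\asymp1/m.$$

If $1\le|i-j|\le2$, the two points are distinct and at distance at most $2r/3+\zeta\sqrt d<r$. This proves (C1).

Consecutive points are at distance at least $r/4-\zeta\sqrt d\ge r/5$. Moreover, $b_j(X^*)\le4d\zeta^2/r^2\le1/(200\ell^2)$. This proves (C2).

Conditions (C1) and (C2) imply $f(0)\gtrsim m$, and clearly $f(0)\le m/2$. Now apply Proposition 4.3 with $q=2$. □

In three dimensions, with density $\rho\asymp r^3$, the relative error of `APG` thus has order $1/(k\sqrt\rho)$ from $k\asymp\rho^{-1/2}$ up to a constant times $\rho^{-11/6}$.

## 5. A nondiagonal majorizer.

A diagonal majorizer charges for the growth of long, unobserved distances. We now avoid this charge while keeping a Newton subproblem in $n$ variables.

### 5.1. Construction.

In this section $H$ is the adjacency matrix of a connected graph with edge set $E$ and degrees $\Delta_i$, and

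$$\kappa:=\sum_i1/\Delta_i\ \ge1.$$

For a regular graph, $\kappa$ is the reciprocal of the density.

Let $V$ be the orthogonal complement of the all-ones vector. The formula $X_{ij}=(e_i-e_j)^TG(e_i-e_j)$ identifies symmetric operators $G$ on $V$ with symmetric matrices $X$ of zero diagonal. Under this identification, $G\succeq0$ corresponds to $X\in\mathcal E^n$.

Majorizers of the form $\operatorname{tr}(AGAG)$, with $A$ a graph Laplacian, go back to de Leeuw [4]. We add $n$ rank-one terms and choose $A$ by a variant of Lewis's change of density [10, 3].

Let $T_{ij}:=H_{ij}/\Delta_i$, and define the following vectors in $V$:

$$a_i:=e_i-T^Te_i,\qquad c_{ij}:=T^T(e_i-e_j).$$

Thus $e_i-e_j=a_i-a_j+c_{ij}$. The operator $A_0:=\sum_ia_ia_i^T$ satisfies $x^TA_0x=|x-Tx|^2$. By connectedness it is positive definite on $V$.

For $z\in\mathbb R^E_+$, put $S(z):=\sum_Ez_{ij}c_{ij}c_{ij}^T$. Let $z$ maximize the strongly concave function $\log\det_V(A_0+S(z))-|z|^2/2$ on $\mathbb R^E_+$, and write $S:=S(z)$. The optimality conditions are

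$$z_{ij}=c_{ij}^T(A_0+S)^{-1}c_{ij}.\tag{16}$$

Equality holds also when $z_{ij}=0$, because the right side is nonnegative. Define

$$A:=A_0+\sum_Ez_{ij}\big(a_ia_i^T+a_ja_j^T+c_{ij}c_{ij}^T\big),$$

$$\|X\|_M^2:=72\Big(\operatorname{tr}(AGAG)+\sum_i\Delta_i(a_i^TGa_i)^2\Big).$$

This norm depends only on $H$.

**PROPOSITION 5.1.** *Every symmetric $X$ of zero diagonal satisfies $\|H\circ X\|\le\|X\|_M$. Every $X\in\mathcal E^n$ satisfies $\|X\|_M^2\lesssim\kappa\|H\circ X\|^2$.*

*Proof.* Write $[x,y]:=x^TGy$ and $Q:=\operatorname{tr}(AGAG)$. On an edge,

$$X_{ij}=[a_i,a_i]+[a_j,a_j]-2[a_i,a_j]+2[a_i,c_{ij}]-2[a_j,c_{ij}]+[c_{ij},c_{ij}].\tag{17}$$

Since $0\preceq A_0\preceq A$, we have $\sum_E[a_i,a_j]^2\le\frac12\operatorname{tr}(A_0GA_0G)\le Q/2$. Since $A\succeq A_0+S$, (16) and Cauchy–Schwarz give $[x,c_{ij}]^2\le z_{ij}\,x^TGAGx$ for all $x\in V$. Hence

$$\sum_E\big([a_i,c_{ij}]^2+[a_j,c_{ij}]^2+[c_{ij},c_{ij}]^2\big)\le\operatorname{tr}((A-A_0)GAG)\le Q.$$

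The square of (17) is at most six times the sum of the squares of its terms. Therefore

$$\|H\circ X\|^2=2\sum_EX_{ij}^2\le12\Big(\sum_i\Delta_i[a_i,a_i]^2+6Q\Big)\le\|X\|_M^2.$$

We next bound $|z|$. Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $A_0^{-1}S$ on $V$. By (16),

$$|z|^2=\operatorname{tr}\big(S(A_0+S)^{-1}\big)=\sum_i\frac{\xi_i}{1+\xi_i}.$$

Since $\|T\|^2=\kappa$, at most $4\kappa$ singular values of $T$ exceed $1/2$. So $x^TA_0x\ge|x|^2/4$ on a subspace of $V$ of codimension $N\le4\kappa$. By the Courant–Fischer theorem, $\xi_{N+i}$ is at most four times the $i$th largest eigenvalue of $S$. Thus $|z|^2\le4\kappa+4\operatorname{tr}S$. Moreover,

$$\operatorname{tr}S\le\sum_Ez_{ij}(1/\Delta_i+1/\Delta_j)\le\sqrt{2\kappa}\,|z|.$$

Together these inequalities give $|z|\le7\sqrt\kappa$.

Now let $G\succeq0$. The vector $a_i$ is the mean of $e_i-e_j$ over the neighbors $j$ of $i$. Jensen's inequality, followed by Cauchy–Schwarz, gives

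$$\sum_i\Delta_i[a_i,a_i]^2\le\|H\circ X\|^2,\qquad\operatorname{tr}(A_0G)\le\sqrt\kappa\,\|H\circ X\|.$$

Also $[c_{ij},c_{ij}]\le3(X_{ij}+[a_i,a_i]+[a_j,a_j])$. Another use of Cauchy–Schwarz gives $\operatorname{tr}((A-A_0)G)\lesssim|z|\,\|H\circ X\|$. Hence $Q\le(\operatorname{tr}AG)^2\lesssim\kappa\|H\circ X\|^2$. □

### 5.2. Convergence and sharpness of the construction.

**THEOREM 5.2.** *Let $H$ be the adjacency matrix of a connected graph, and let $D$ be arbitrary. Run `APG` from $X^0=0$, with $\|\cdot\|_M$ in place of $\|\cdot\|_W$ and exact subproblem solutions. Then*

$$\varepsilon_k\lesssim\kappa f(0)/k^2.$$

*Each subproblem has an unconstrained dual in $n$ variables, on which the semismooth Newton method converges locally quadratically.*

*Proof.* The function $t\mapsto f(tX^*)$ is minimal at $t=1$, so $\|H\circ X^*\|^2\le\|H\circ D\|^2=2f(0)$. The rate follows from (7) with $Z=X^*$ and Proposition 5.1.

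In the variable $\widetilde G:=A^{1/2}GA^{1/2}$, a subproblem takes the form

$$\min_{\widetilde G\succeq0}\ \tfrac12\|\widetilde G\|^2+\tfrac12|\mathcal B\widetilde G|^2-\langle P,\widetilde G\rangle,$$

where $P$ is symmetric and $\mathcal B$ is a linear map into $\mathbb R^n$. Let $\Pi_+$ be the projection onto the positive semidefinite cone. The dual problem is

$$\min_{y\in\mathbb R^n}\ \tfrac12|y|^2+\tfrac12\|\Pi_+(P-\mathcal B^*y)\|^2,$$

and its solution gives $\widetilde G=\Pi_+(P-\mathcal B^*y)$. The dual gradient is strongly semismooth because $\Pi_+$ is [16]. Every generalized Hessian is $\succeq I$. Strong semismoothness and nonsingularity of all generalized Jacobians at a zero imply local quadratic convergence [14, Thm. 3.2]. □

On the rods of Theorem 4.6, $\kappa\lesssim L$ and $f(0)\lesssim n^2/L$, so $\varepsilon_k\lesssim n^2/k^2$. In the random model of Theorem 4.7, the relative error is $O(1/(r^dk^2))$, the square of the order obtained with rule (3).

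The factor $\kappa$ in Proposition 5.1 cannot be improved for regular graphs, even with many more dual variables.

**PROPOSITION 5.3.** *Let the graph be connected and $\Delta$-regular. Let $M(X)=\operatorname{tr}(AGAG)+M_1(X)$, where $A\succeq0$ on $V$ and $M_1$ is a positive semidefinite quadratic form of rank at most $|E|/2$. Suppose that $M(X)\ge\|H\circ X\|^2$ for all symmetric $X$ of zero diagonal. Then some nonzero EDM satisfies $M(X)\ge(\kappa/16)\|H\circ X\|^2$.*

*Proof.* Extend $A$ by zero on the all-ones vector. Let $B$ be symmetric and supported on the edges, and let $G$ be its compression to $V$. Then $X=-2B$ and $\operatorname{tr}(AGAG)=\operatorname{tr}(ABAB)$.

On the space of such $B$, the nonnegative form $\operatorname{tr}(ABAB)$ is therefore at least $4\|B\|^2$ on a subspace of dimension at least $|E|/2$. Taking its trace gives

$$2|E|\le\sum_E(A_{ii}A_{jj}+A_{ij}^2)\le\Delta\sum_iA_{ii}^2.$$

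Thus $\sum_iA_{ii}^2\ge n$.

Let $x_i=\pm\sqrt{A_{ii}}$. Averaging over the signs shows that $x^TAx\ge\sum_iA_{ii}^2$ for some choice. For $X_{ij}:=(x_i-x_j)^2$ we then have

$$M(X)\ge\Big(\sum_iA_{ii}^2\Big)^2,\qquad\|H\circ X\|^2\le16\Delta\sum_iA_{ii}^2.$$

Since $\kappa=n/\Delta$, the claim follows. □

## 6. Conclusion and future research.

For normalized data and exact subproblem solutions, (4) is the worst-case error per entry of diagonal majorization. Its dimension-free exponent for the accelerated method is $6/7$. Neither another fixed diagonal majorizer nor an extrapolation obeying (15) improves this exponent. For connected 0-1 weights, a nondiagonal majorizer gives relative error $O(\kappa/k^2)$ with the same number of Newton variables.

The lower bounds do not cover majorizers that change during the run, or backtracking rules that require majorization only at the next iterate. Proposition 5.3 limits the quality of a majorizer and is not a bound on iterations. We have not optimized the constants or run numerical experiments. Whether the method of section 5 saves computing time, once the cost of finding $z$ and of the inner iterations is included, remains to be tested.
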